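# Componentwise Local Differential Privacy in Reinforcement Learning: The Price of Self-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private reinforcement learning algorithms ask each user to link consecutive states into transition counts before any noise is added, because perturbing a trajectory one entry at a time destroys its temporal consistency. We ask what this consistency is worth. We consider finite-horizon Markov Decision Processes (MDPs) in which every entry of a trajectory passes through its own private channel, with total budget $\varepsilon\le1$. Estimating a transition probability can then require order $\varepsilon^{-4}$ users. The effect on regret depends on whether users select themselves in response to the policy. If the policy can change the law of a user's initial state by a factor of at most $e^\tau$, we show that the minimax regret after $K$ episodes is

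$$\min\Big\{K,\frac{\sqrt K}{\varepsilon}\Big\}+\min\{\tau,1\}\cdot\min\Big\{K,\frac{\sqrt K}{\varepsilon^2}\Big\},$$

up to logarithms and polynomial factors in the numbers of states and actions and in the horizon. A single polynomial-time algorithm attains this rate for heterogeneous users, without knowing $\tau$.

## 1 Introduction

Under local differential privacy (LDP) [7], a reinforcement learning (RL) agent sends a policy to a user and receives a randomized report of what happened. The simplest way to produce the report is to randomize each state and reward as it occurs. The user's device then stores no raw history, and different steps can be recorded by parties that share no raw data, such as different clinics.

Garcelon, Perchet, Pike-Burke and Pirotta [1], who initiated regret minimization in RL under LDP, set this design aside. They observe in their Section 4 that it breaks the temporal consistency of a trajectory and may make learning impossible. They instead privatize counts of transitions, and obtain regret of order $\sqrt K/\varepsilon$. Later tabular algorithms [2, 3, 4] also form transitions before adding noise.

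There is a quantitative basis for this concern. A transition can be recovered by multiplying two separately randomized states, but the noise is then of order $\varepsilon^{-2}$ instead of $\varepsilon^{-1}$. We ask whether the *regret* must suffer the same loss.

The answer depends on who shows up. A service may attract slightly different users depending on the policy it offers. The analysis of [1] is insensitive to this, since its optimism holds at all initial states simultaneously. With separately randomized entries, this self-selection determines the rate.

**Contributions.** We consider MDPs with $S$ states, $A$ actions and horizon $H$, and measure self-selection by a level $\tau\in[0,\infty]$. The protocol of [1] is the case $\tau=0$.

**1)** We prove the lower bound displayed in the abstract. It holds even if the channels are chosen adaptively and each channel sees a whole step.

**2)** We give a polynomial-time algorithm, LDP-Cohort, that matches it in $K$, $\varepsilon$ and $\tau$ using a fixed randomizer. For $\tau\le\varepsilon$, temporal consistency can thus be given up without changing the $\sqrt K/\varepsilon$ rate.

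**3)** For identically distributed users, we show that the same randomizer permits regret $\tilde O(H^{7/2}S^{3/2}A\sqrt K/\varepsilon)$. The exponent of $S$ is smaller than in [1–4], whose randomizers are unrestricted.

**Related Work.** For unrestricted randomizers and $\varepsilon\le1$, the best upper bound we know of is $\tilde O(H^2S^2\sqrt{AK}/\varepsilon)$, due to Richard [4]. He also proves a lower bound $\Omega(HS\sqrt{AK}/\varepsilon)$, whose horizon dependence was improved by Yang [5]. Componentwise LDP was introduced for estimation by Amorino and Gloter [6]. They showed that privacy parameters multiply when two laws have equal marginals, and our lower bound builds on this fact. We know of no earlier study of regret in RL under this constraint. Zhuo et al. [8] study the more restrictive feedback in which only the total reward is seen. Our selection level is modelled on sensitivity analysis in observational studies [9].

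Several ingredients of our algorithms are classical. Markov chains have long been estimated from aggregate counts [10]. Exploration by Gaussian reward perturbations follows Russo [11], the use of a finite ensemble follows [12, 13], and updating when a determinant doubles follows [14]. Section 5 adapts elimination by average Bellman errors [15, 16].

## 2 Preliminaries

We consider a time-homogeneous MDP with $S\ge2$ states, $A\ge2$ actions, horizon $H$, transitions $p(\cdot|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. As in [1], a policy $\pi=(\pi_h)_{h\le H}$ is deterministic and Markov. Its value function is $V^\pi_h$. An optimal policy is $\pi^\star$, with value functions $V_h^\star$ and $Q_h^\star$.

Let $d=SA$, and write $z=(s,a)$ for a state-action pair. The *model* $\Theta\in\mathbb R^{d\times(S+1)}$ has rows $(r(z),p(\cdot|z))$. A matrix of this form is called *valid*. We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and

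$$\|E\|_\square=\max_{\|v\|_\infty\le1}\|Ev\|_2 .$$

This norm does not increase when rows are deleted, and it bounds the $\ell_1$ norm of every row. Throughout, $\varepsilon\in(0,1]$, and $\tilde O$ hides powers of $\log(SAHK)$.

**The interaction protocol.** In episode $k\in[K]$, the learner chooses $\pi_k$ using past reports and private randomness. User $k$ starts from $s_{k,1}\sim\rho_k(\cdot|\pi_k)$, follows $\pi_k$, and sends a randomized report of the trajectory $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$. The maps $\pi\mapsto\rho_k(\cdot|\pi)$ are unknown and fixed in advance. They may vary arbitrarily with $k$. The regret is

$$\Delta(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(s_{k,1}).$$

**Definition 1.** The users have *selection level* $\tau$ if $\rho_k(s|\pi)\le e^\tau\rho_k(s|\pi')$ for all $k,s,\pi,\pi'$. The value $\tau=\infty$ imposes no constraint. We put $\bar\tau=\min\{\tau,1\}$.

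### 2.1 Componentwise Privacy in RL

A channel $Q$ is $\varepsilon$-LDP if $Q(O|x)\le e^\varepsilon Q(O|x')$ for all inputs $x,x'$ and events $O$.

**Definition 2.** A randomizer is *componentwise* $\varepsilon$-LDP if it applies independent LDP channels to the individual states, actions and rewards, with privacy parameters summing to at most $\varepsilon$. It is *stepwise* $\varepsilon$-LDP if the same holds with one channel for each triple $(s_h,a_h,r_h)$ and one for $s_{H+1}$.

Every componentwise randomizer is stepwise, and every stepwise randomizer is $\varepsilon$-LDP for whole trajectories. Our lower bounds hold for the larger class and our upper bounds use the smaller one.

## 3 Lower Bound

The following results allow the learner to choose a new stepwise randomizer in every episode. They are proved in App. A.

**Theorem 3 (Lower Bound).** There is an absolute constant $c>0$ such that the following holds for $S\ge4$, $A,H\ge2$ and $\tau\in[0,\infty]$. For every learner using stepwise $\varepsilon$-LDP randomizers, there are an MDP and users of selection level $\tau$ with

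$$\mathbb E\,\Delta(K)\ge cH\left(\min\Big\{K,\frac{S\sqrt K}{\varepsilon}\Big\}+\bar\tau\min\Big\{K,\frac{S\sqrt K}{\varepsilon^2}\Big\}\right).$$

The first term is known [4]. For the second, we let the population respond to the policy so that the effect of an action cancels in every one-step marginal. The better action is then visible only in the correlation between two steps, and each channel attenuates this correlation by a factor of order $\varepsilon$.

Even without self-selection, the model can be hard to learn.

**Proposition 4.** Let $S=4$, $H\ge2$ and $K\le\varepsilon^{-4}$. For every learner using stepwise $\varepsilon$-LDP randomizers, there is an MDP with the following property. Initial states are i.i.d. and equal to a known state $u$ with probability $1/2$, yet the learner's estimate of a specified transition probability out of $u$ has error at least $1/8$ with probability at least $1/8$.

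An algorithm with regret $\sqrt K/\varepsilon$ must therefore act well long before it can guarantee accurate transition estimates, even at frequently visited states.

## 4 Exploration with Componentwise Privacy

Call a group of users who follow the same policy a *cohort*. Its expected state histogram at step $h+1$ is a linear function, given by $\Theta$, of its expected state-action histogram at step $h$. The two histograms can be estimated separately, so this equation is observed with noise of order $1/\varepsilon$.

Such equations need not determine $\Theta$. They do determine the total value of a policy on the cohort that ran it. Assigning users to cohorts at random makes these values comparable, up to the imbalance caused by self-selection. The noisier products of consecutive reports are needed only to control this imbalance.

### 4.1 Privacy-Preserving Mechanism

We use a form of randomized response. Let $\nu=6H/\varepsilon$. To randomize $x\in[0,1]$, output $\pm\nu$ with probabilities $(1\pm x/\nu)/2$. The user applies this independently to each reward and to each coordinate of the one-hot encoding of each state. This gives $\tilde r_{k,h}\in\{\pm\nu\}$ and $\tilde s_{k,h}\in\{\pm\nu\}^S$. Actions are not reported. The learner forms

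$$\tilde x_{k,h}(s,a)=\tilde s_{k,h}(s)\,\mathbf 1\{\pi_{k,h}(s)=a\},\qquad \tilde y_{k,h}=(\tilde r_{k,h},\tilde s_{k,h+1}).$$

Let $q^\pi_{k,h}\in\mathbb R^d$ be the law of $(s_h,a_h)$ when user $k$ is given $\pi$.

**Proposition 5.** This randomizer is componentwise $\varepsilon$-LDP. Given the past and $\pi_k=\pi$,

$$\mathbb E\,\tilde x_{k,h}=q^\pi_{k,h},\qquad \mathbb E\,\tilde y_{k,h}=\Theta^\top q^\pi_{k,h},\qquad \mathbb E\,\tilde x_{k,h}\tilde y_{k,h}^\top=\operatorname{diag}(q^\pi_{k,h})\,\Theta .$$

*Proof.* Each scalar channel has likelihood ratios at most $\nu/(\nu-1)\le e^{\varepsilon/(5H)}$. Changing a state changes two coordinates, so the privacy parameters sum to at most $(3H+2)\varepsilon/(5H)\le\varepsilon$. Given the trajectory, the outputs are independent and unbiased, which gives the identities. ∎

### 4.2 The LDP-Cohort Algorithm

The parameters are

$$m=\lceil35\ln(SAHK)\rceil,\qquad n=\lceil K/d\rceil,\qquad J=\lceil3d\log_2(1+K)\rceil,\qquad \gamma=8\nu\sqrt{SnJm},$$

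$$\kappa=\frac1{S\nu\sqrt m},\qquad \lambda=\frac{H\gamma^2}{d},\qquad \beta=14\gamma\sqrt H,\qquad \sigma=H^{3/2}\beta .$$

The algorithm runs in epochs, each with $m$ cohorts. Summing over the users assigned so far to cohort $i$ of epoch $j$, define

$$\tilde c_{j,i,h}=\sum_k\tilde x_{k,h},\qquad \tilde b_{j,i,h}=\sum_k\tilde y_{k,h},\qquad \tilde N_{j,i,h}=\sum_k\tilde x_{k,h}\tilde y_{k,h}^\top,\qquad \tilde\mu_{j,i}=\sum_k\tilde s_{k,1}.$$

Let $D_j$ and $Y_j$ be obtained by stacking, over all $(i,h)$, the respective blocks

$$\begin{pmatrix}\tilde c_{j,i,h}^\top\\ \kappa\operatorname{diag}(\tilde c_{j,i,h})\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\tilde b_{j,i,h}^\top\\ \kappa\tilde N_{j,i,h}\end{pmatrix}.$$

By Prop. 5, $Y_j-D_j\Theta$ is a sum of martingale differences. The weight $\kappa$ brings the two kinds of rows to the same noise level. Let $D_{<j}$ and $Y_{<j}$ stack the completed epochs, and put

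$$\Sigma_j=\lambda I+D_{<j}^\top D_{<j},\qquad w_j(z)=\sqrt{(\Sigma_j^{-1})_{zz}} .$$

> **Algorithm 1: LDP-Cohort.** Start in *sampling mode*. For $j=1,2,\dots$, until episode $K$:
>
> 1. **Fit.** Compute a valid $\hat\Theta_j=(\hat r_j,\hat p_j)$ with
> $$\|Y_{<j}-D_{<j}\hat\Theta_j\|_\square\le2\min_{\Theta'\text{ valid}}\|Y_{<j}-D_{<j}\Theta'\|_\square+\gamma .$$
> 2. **Perturb.** In sampling mode, draw independent $\xi_h^{j,i}\sim\mathcal N(0,\sigma^2\Sigma_j^{-1})$ for $i\in[m]$ and $h\in[H]$. In *bonus mode*, set $\xi_h^{j,i}=\sigma w_j$.
> 3. **Plan.** By backward induction, compute an optimal policy $\pi^{j,i}$ of the MDP $M^{j,i}$ with transitions $\hat p_j$ and step-$h$ rewards $\hat r_j+\xi_h^{j,i}$.
> 4. **Assign.** Give each arriving user $k$ the policy $\pi^{j,i_k}$, with a fresh uniform $i_k\in[m]$. End the epoch as soon as
>    - (a) $\|D_j\Sigma_j^{-1/2}\|_F\ge1$, or
>    - (b) it contains $n$ episodes, or
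>    - (c) the mode is sampling and $\|(\tilde\mu_{j,i}-e\,\tilde\mu_{j,l})_+\|_1>4\gamma$ for some $i,l$.
>
>    If (c) holds, switch permanently to bonus mode.

Step 1 takes polynomial time. Nesterov's theorem [17], in dual form, states that every positive semidefinite $G$ satisfies

$$\max_{\|v\|_\infty\le1}v^\top Gv\ \le\ \min\Big\{\sum_\ell u_\ell:G\preceq\operatorname{diag}(u)\Big\}\ \le\ \frac\pi2\max_{\|v\|_\infty\le1}v^\top Gv .$$

Take $G=E^\top E$ with $E=Y_{<j}-D_{<j}\Theta'$. By a Schur complement, the constraint is a linear matrix inequality in $(u,\Theta')$. Solving this semidefinite program approximately implements Step 1.

### 4.3 Regret Guarantees

The fitted model is accurate in the directions that past cohorts have measured (App. B).

**Proposition 6.** For any selection level, with probability at least $1-1/(4K)$, every epoch $j$ satisfies

$$\|(\hat\Theta_j-\Theta)v\|_{\Sigma_j}\le\beta\|v\|_\infty\qquad\text{for all }v\in\mathbb R^{S+1}.\tag{1}$$

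This leads to our main result (App. C).

**Theorem 7.** For every MDP and all users of selection level $\tau\in[0,\infty]$, LDP-Cohort satisfies

$$\mathbb E\,\Delta(K)\le\tilde O\left(\frac{H^{9/2}S^2A^{3/2}\sqrt K}{\varepsilon}+\bar\tau\min\Big\{H^{5/2}\sqrt{SA}\,K,\ \frac{H^{11/2}S^{7/2}A^{3/2}\sqrt K}{\varepsilon^2}\Big\}\right).$$

Together with Thm. 3 and $\Delta(K)\le HK$, this proves the rate in the abstract. For fixed $S\ge4$, $A,H\ge2$, and for $K\ge\varepsilon^{-4}$, there are three regimes.

| Selection level | Minimax regret, up to logarithms |
|---|---|
| $\tau\le\varepsilon$ | $\sqrt K/\varepsilon$ |
| $\varepsilon\le\tau\le1$ | $\tau\sqrt K/\varepsilon^2$ |
| $\tau\ge1$ | $\sqrt K/\varepsilon^2$ |

For smaller $K$, the middle regime has a plateau. The optimal regret per episode falls to about $\tau$ at $K\approx(\varepsilon\tau)^{-2}$. It stays there until $K\approx\varepsilon^{-4}$, when correlations between steps become visible.

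## 5 Identically Distributed Users

When all users share one initial law, it suffices to be optimistic about a single number. The Gaussian perturbations, which cost a factor $\sqrt{SA}$, can then be dropped (App. D).

**Theorem 8.** Suppose $\rho_k(\cdot|\pi)=\rho$ for all $k$ and $\pi$, with $\rho$ unknown. There is an algorithm using the randomizer of Sec. 4.1 with

$$\mathbb E\,\Delta(K)\le\tilde O\big(H^{7/2}S^{3/2}A\sqrt K/\varepsilon\big).$$

For such users, this improves on the bound of [4] when $S\gg AH^3$. We do not claim that this second algorithm runs in polynomial time.

## 6 Conclusion

Linking consecutive states before privatization is needed to estimate transitions at the usual private rate. For the dependence of regret on $K$ and $\varepsilon$, it is needed only when the selection level is much larger than $\varepsilon$.

Our bounds do not match in $S$, $A$ and $H$, so we leave open whether componentwise privacy has a polynomial cost in these parameters when $\tau=0$. Our analysis also assumes that users respond only to their own policy, and not to the earlier course of the interaction.

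# Appendix

## A Regret Lower Bound (Proofs of Thm. 3 and Prop. 4)

**The instances.** Let $L=\lfloor(S-2)/2\rfloor\ge S/5$. There are initial states $u_\ell,v_\ell$ for $\ell\in[L]$ and two absorbing states $+$ and $-$. Any remaining state is unreachable. The reward is $1$ in state $+$ and $0$ elsewhere. Put $\chi(1)=1$ and $\chi(a)=-1$ for the other actions.

For $\omega\in\{\pm1\}^L$, each initial state leads to $+$ or $-$, with

$$p(+|u_\ell,a)=\tfrac12+\omega_\ell\big(\alpha+\eta\chi(a)\big),\qquad p(+|v_\ell,a)=\tfrac12-\omega_\ell\alpha .$$

Write $\chi_\ell=\chi(\pi_1(u_\ell))$ for the sign of the first action of $\pi$ at $u_\ell$. We use two families, in each of which all users share one map $\rho$.

- *Family I.* Take $\alpha=0$ and $\eta=\frac18\min\{1,L/(\varepsilon\sqrt K)\}$. Let $\rho$ be uniform on the $2L$ initial states.
- *Family II.* Take $t=\bar\tau/4$, $\alpha=\frac18\min\{1,L/(\varepsilon^2\sqrt K)\}$ and $\eta=t\alpha$. Let
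$$\rho(u_\ell|\pi)=\frac1{L(2+t\chi_\ell)},\qquad \rho(v_\ell|\pi)=(1+t\chi_\ell)\,\rho(u_\ell|\pi).$$

In Family II each pair has total mass $1/L$. Changing the policy changes any initial probability by a factor of at most $(1+t)/(1-t)\le e^{4t}\le e^\tau$. Thus both families have selection level $\tau$.

**Information in one report.** Fix a policy and a stepwise randomizer. The first step of the trajectory is determined by $s_1$, and all later steps by $s_2\in\{+,-\}$. Given $(s_1,s_2)$, the report therefore has a product density $f_{s_1}\otimes g_{s_2}$, whose factors do not depend on $\omega$. Its unconditional density is

$$P_\omega=\sum_s\rho(s|\pi)\,f_s\otimes\Big[\frac{g_++g_-}2+\Big(p(+|s,\pi_1(s))-\frac12\Big)(g_+-g_-)\Big].$$

Let $\underline f=\min_sf_s$ and $\underline g=\min\{g_+,g_-\}$ pointwise, so that $P_\omega\ge\underline f\otimes\underline g$. Privacy and $e^\varepsilon\le1+2\varepsilon$ give

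$$f_s\le3\underline f,\qquad |f_s-f_{s'}|\le2\varepsilon\underline f,\qquad |g_+-g_-|\le2\varepsilon\underline g .$$

Let $\omega'$ be $\omega$ with coordinate $\ell$ flipped. In Family I,

$$|P_\omega-P_{\omega'}|=\frac\eta L\,f_{u_\ell}\otimes|g_+-g_-|\le\frac{6\eta\varepsilon}L\,P_{\omega'}.$$

In Family II we have $\rho(u_\ell|\pi)(\alpha+\eta\chi_\ell)=\rho(v_\ell|\pi)\,\alpha$, so

$$|P_\omega-P_{\omega'}|=2\alpha\,\rho(v_\ell|\pi)\,|f_{u_\ell}-f_{v_\ell}|\otimes|g_+-g_-|\le\frac{8\alpha\varepsilon^2}L\,P_{\omega'}.$$

In both cases $|P_\omega-P_{\omega'}|\le P_{\omega'}/\sqrt K$. The chi-square divergence, and hence the KL divergence, is at most $1/K$.

**Finishing the proof.** Given the learner's random seed and the past reports, the next policy and randomizer are the same under $\omega$ and $\omega'$. By the chain rule, the laws of the whole interaction have KL divergence at most $1$. By Pinsker's inequality, the two error probabilities of any test between them sum to at least $1-2^{-1/2}>1/4$. For uniform $\omega$, any guess of $\omega_\ell$ is thus wrong with probability at least $1/8$.

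Apply this to the guess $\chi(\pi_{k,1}(u_\ell))$. A wrong guess loses $2\eta(H-1)\ge\eta H$ at $u_\ell$, and $\rho(u_\ell|\pi)\ge1/(3L)$ for every $\pi$. Summing over $\ell$ and $k$, some $\omega$ has $\mathbb E\Delta(K)\ge\eta HK/24$. The two families give the two terms of Thm. 3, and the larger is at least half their sum.

For Prop. 4, take Family II with $L=1$ and $t=0$. Then $\rho$ is uniform on $\{u_1,v_1\}$ and $\alpha=1/8$. An estimate of $p(+|u_1,1)=\frac12+\frac{\omega_1}8$ with error less than $1/8$ identifies $\omega_1$. ∎

## B Concentration for Cohorts (Proof of Prop. 6)

From now on, quantities indexed by an epoch take their values at the end of that epoch. Sums over epochs that never occur are zero.

**Lemma 9.** LDP-Cohort always uses at most $J$ epochs, and $\|D_j\Sigma_j^{-1/2}\|_F\le2$ for every $j$.

*Proof.* One user changes $D_j$ by at most $\nu\sqrt{2HS}$ in Frobenius norm, and $\lambda\ge2HS\nu^2n$. The last user of an epoch therefore raises $\|D_j\Sigma_j^{-1/2}\|_F$ by at most $1$. This proves the second claim.

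An epoch of length $n_j\le n$ has $\|D_j\|_F^2\le2HS\nu^2n_j^2\le\lambda n_j$. Hence all eigenvalues of all $\Sigma_j$ lie in $[\lambda,\lambda(1+K)]$. If rule (a) holds, then

$$\det\Sigma_{j+1}/\det\Sigma_j\ge1+\|D_j\Sigma_j^{-1/2}\|_F^2\ge2 .$$

So (a) ends at most $d\log_2(1+K)$ epochs. Rule (b) ends at most $d$, rule (c) at most one, and one more may end at episode $K$. The total is at most $J$. ∎

The next lemma handles epochs of random length. Its parameters $J,m,n$ are arbitrary.

**Lemma 10.** Let $j_k\in[J]$ be predictable labels for a filtration $(\mathcal F_k)$, with each value used at most $n$ times. Some episodes may predictably be left unlabelled. Let $U_k\in\mathbb R^{m\times p}$ be adapted and satisfy

$$\mathbb E\big[\exp(u^\top U_kv)\mid\mathcal F_{k-1}\big]\le\exp(\varsigma^2\|u\|_2^2/2)\qquad\text{for all }u\in\mathbb R^m,\ v\in\{\pm1\}^p .$$

Let $U$ stack the $J$ blocks $\sum_{k:j_k=j}U_k$. For $x\ge0$, with probability at least $1-e^{-x}$,

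$$\|U\|_\square\le\varsigma\sqrt{8n(2Jm+p+x)} .$$

*Proof.* Fix $v\in\{\pm1\}^p$ and a unit vector $u=(u_1,\dots,u_J)\in\mathbb R^{Jm}$. Then $u^\top Uv=\sum_ku_{j_k}^\top U_kv$ and $\sum_k\|u_{j_k}\|_2^2\le n$. The exponential supermartingale gives $\mathbb P(u^\top Uv>y)\le\exp(-y^2/(2n\varsigma^2))$.

Take a union bound over the $2^p$ choices of $v$ and over a $1/2$-net of the unit sphere of size at most $5^{Jm}\le e^{2Jm}$. The norm $\|Uv\|_2$ is at most twice the maximum of $u^\top Uv$ over the net. By convexity, $\|U\|_\square$ is attained at a sign vector. ∎

Let $\mathcal F_{k-1}$ contain everything that happens before $i_k$ is drawn, including the policies of the current epoch. The epoch of episode $k$ is then a predictable label.

**Histogram rows.** Define

$$c_{j,i,h}=\frac1m\sum_{k\in\text{epoch }j}q_{k,h}^{\pi^{j,i}} .$$

For fixed $h$, let $C_h$, $\tilde C_h$ and $\tilde B_h$ have rows $c_{j,i,h}$, $\tilde c_{j,i,h}$ and $\tilde b_{j,i,h}$, indexed by $(j,i)$.

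The matrix $\tilde B_h-C_h\Theta$ has the form in Lemma 10, with $u^\top U_kv$ equal to $u(i_k)\langle\tilde y_{k,h},v\rangle$ minus its mean given $\mathcal F_{k-1}$. Given also $i_k$ and the trajectory, $\langle\tilde y_{k,h},v\rangle$ is a sum of $S+1$ independent variables in $[-\nu,\nu]$, and its mean lies in $[-2,2]$. Apply Hoeffding's lemma first to these variables and then to $u(i_k)$ times that mean. This verifies the hypothesis with

$$\varsigma^2=2S\nu^2\ge(S+1)\nu^2+4 .$$

The same argument applies to $\tilde C_h-C_h$. In both cases $p\le d\le J$. Taking $x=m$, we obtain, outside probability $2He^{-m}$,

$$\|\tilde C_h-C_h\|_\square\le\gamma,\qquad\|\tilde B_h-C_h\Theta\|_\square\le\gamma\qquad\text{for all }h.\tag{2}$$

Since $\|\Theta v\|_\infty\le2\|v\|_\infty$, this gives $\|\tilde B_h-\tilde C_h\Theta\|_\square\le3\gamma$.

**Product rows.** By Prop. 5, each entry of $\tilde N_{j,i,h}-\operatorname{diag}(\tilde c_{j,i,h})\Theta$ is a sum of at most $n$ predictably selected martingale differences, each bounded by $2\nu^2$. By Azuma's inequality, outside probability $2JmHd(S+1)e^{-m}$, all entries have absolute value at most $2\nu^2\sqrt{2nm}$.

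Each such matrix has at most $S$ nonzero rows, since its cohort uses one deterministic policy. After multiplication by $\kappa$, their stack thus has $\square$-norm at most

$$\kappa\sqrt{JmHS}\,(S+1)\,2\nu^2\sqrt{2nm}\le\gamma\sqrt H .\tag{3}$$

**Conclusion.** Let $\mathcal G_1$ be the event that (2) and (3) hold. Put $T=SAHK\ge4$. Then $J\le4T$, $HdS\le T^2$ and $me^{-m}\le e^{-m/2}\le T^{-17}$. Hence

$$\mathbb P(\mathcal G_1^c)\le4JmHdS\,e^{-m}\le16T^{-14}\le1/(4K).\tag{4}$$

On $\mathcal G_1$, stacking the rows gives $\|Y_{<j}-D_{<j}\Theta\|_\square\le4\gamma\sqrt H$ for all $j$. Step 1 and the triangle inequality then give $\|D_{<j}(\hat\Theta_j-\Theta)\|_\square\le13\gamma\sqrt H$. If $\|v\|_\infty\le1$, validity gives $\|(\hat\Theta_j-\Theta)v\|_\infty\le3$. Therefore

$$\|(\hat\Theta_j-\Theta)v\|_{\Sigma_j}^2\le9d\lambda+169H\gamma^2=178H\gamma^2\le\beta^2 .\qquad∎$$

## C Regret Upper Bound (Proof of Thm. 7)

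We may assume $K\ge d$, since otherwise $HK$ is below the claimed bound. We drop the index $j$ when discussing a single epoch. Define the population of cohort $i$ and the regret of the epoch by

$$\mu_i=\frac1m\sum_{k\in\text{epoch}}\rho_k(\cdot|\pi^i),\qquad R_j=\sum_{i=1}^m\langle\mu_i,V_1^\star-V_1^{\pi^i}\rangle .$$

The sum $\sum_jR_j$ adds up the conditional expected regrets of all episodes. Thus $\mathbb E\Delta(K)=\mathbb E\sum_jR_j$, and $\sum_jR_j\le HK$ always. Note that $c_{i,h}$ is the step-$h$ occupancy measure of $\pi^i$ in the true MDP started from $\mu_i$.

Let $W_h^{i,\pi}$ be the value function of $\pi$ in $M^i$. Subtracting the Bellman equations of the two MDPs and unrolling gives

$$(W_1^{i,\pi}-V_1^\pi)(s)=\mathbb E^{p,\pi}_s\sum_h\big[\xi_h^i+(\hat\Theta-\Theta)(1,W_{h+1}^{i,\pi})\big](s_h,a_h),\tag{5}$$

$$(W_1^{i,\pi}-V_1^\pi)(s)=\mathbb E^{\hat p,\pi}_s\sum_h\big[\xi_h^i+(\hat\Theta-\Theta)(1,V_{h+1}^\pi)\big](s_h,a_h).\tag{6}$$

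The superscript indicates the transitions under which the expectation is taken.

**Size of the perturbations.** In sampling mode, write $\xi_h^i=\sigma\Sigma^{-1/2}\zeta_h^i$ with $\zeta^i_h$ standard Gaussian. Let $\mathcal G_2$ be the event that

$$|\zeta_h^i(z)|\le\sqrt{2m}\qquad\text{and}\qquad|\xi_h^i(z)|\le\sigma w(z)\sqrt{2m}$$

for all sampling epochs and all $i,h,z$. As in (4), $\mathbb P(\mathcal G_2^c)\le4JmHd\,e^{-m}\le1/(4K)$.

We have $w(z)\le\lambda^{-1/2}$ and $\sigma\lambda^{-1/2}=14H^{3/2}\sqrt d$. On $\mathcal G_2$, in either mode, it follows that $\|\xi^i_h\|_\infty\le20H^{3/2}\sqrt{dm}$ and

$$\|W_h^{i,\pi}\|_\infty\le\bar W:=21H^{5/2}\sqrt{dm}\qquad\text{for all }i,\pi,h .$$

**Optimism.** No sampled model need be optimistic at every initial state. It will suffice that one is optimistic for the population of the first cohort.

**Lemma 11.** There is an event $\mathcal G_3$ of probability at least $1-1/(4K)$ on which every sampling epoch satisfying (1) has an index $o$ with

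$$\langle\mu_1,W_1^{o,\pi^o}\rangle\ge\langle\mu_1,V_1^\star\rangle .$$

In every bonus epoch satisfying (1), $W_1^{i,\pi^i}\ge V_1^\star$ pointwise for all $i$.

*Proof.* Whether (1) holds is determined before the epoch's perturbations are drawn. Suppose it holds, and condition on the past and on $\xi^1$. The users' maps are fixed in advance, so $\mu_1$ is now determined by the last episode of the epoch. It is therefore one of at most $K$ fixed measures $\mu$.

Fix such a $\mu$ and an index $o\ge2$. Let $\hat q_h$ be the occupancy measures of $\pi^\star$ under $\hat p$ started from $\mu$, and put $\psi^2=\sum_h\|\hat q_h\|_{\Sigma^{-1}}^2$. By optimality of $\pi^o$ in $M^o$, followed by (6), (1) and Cauchy–Schwarz,

$$\langle\mu,W_1^{o,\pi^o}-V_1^\star\rangle\ge\sum_h\langle\hat q_h,\xi_h^o\rangle-H\beta\sum_h\|\hat q_h\|_{\Sigma^{-1}}\ge\sum_h\langle\hat q_h,\xi_h^o\rangle-\sigma\psi .$$

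The last sum has law $\mathcal N(0,\sigma^2\psi^2)$. The right side is thus nonnegative with probability at least $0.15$, independently for $o=2,\dots,m$. A union bound over measures and epochs gives failure probability at most

$$JK\cdot0.85^{m-1}\le4T^2e^{-m/7}\le4T^{-3}\le1/(4K).$$

In bonus mode, (1) gives $|[(\hat\Theta-\Theta)(1,V^\star_{h+1})](z)|\le H\beta w(z)\le\xi_h^i(z)$. Every term of (6) is then nonnegative for $\pi=\pi^\star$. ∎

From now on we work on $\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$.

**Prediction errors.** Let $G^{i,l}=W_1^{i,\pi^l}-V_1^{\pi^l}$ be the error of model $i$ on the policy of cohort $l$, so that $\|G^{i,l}\|_\infty\le2\bar W$. Put

$$E_1=5\sqrt H\beta\bar W=70H\gamma\bar W,\qquad E_2=\min\{2\bar Wn,\ E_1\sqrt S/\kappa\}.$$

The next lemma is the source of the two rates. Signed errors are controlled at scale $1/\varepsilon$, and absolute errors at scale $1/\varepsilon^2$.

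**Lemma 12.** For all $i,l$, we have $\langle\mu_l,|G^{i,l}|\rangle\le E_2$. In sampling mode, we also have $|\langle\mu_l,G^{i,l}\rangle|\le E_1$.

*Proof.* Let $\delta_h=\xi_h^i+(\hat\Theta-\Theta)(1,W_{h+1}^{i,\pi^l})$. By (5),

$$\langle\mu_l,G^{i,l}\rangle=\sum_h\langle c_{l,h},\delta_h\rangle,\qquad\langle\mu_l,|G^{i,l}|\rangle\le\sum_h\langle c_{l,h},|\delta_h|\rangle .$$

We have $\|\delta_h\|_\infty\le4\bar W$, and $\|\tilde c_{l,h}-c_{l,h}\|_1\le\gamma$ by (2). Replacing $c$ by $\tilde c$ therefore changes either sum by at most $4H\gamma\bar W\le E_1/5$.

In sampling mode, $\mathcal G_2$ and (1) give $\|\delta_h\|_\Sigma\le\sigma\sqrt{2dm}+\beta\bar W\le2\beta\bar W$. The vectors $\tilde c_{l,h}$ are rows of $D_j$, so Lemma 9 gives

$$\sum_h|\langle\tilde c_{l,h},\delta_h\rangle|\le2\beta\bar W\sum_h\|\tilde c_{l,h}\|_{\Sigma^{-1}}\le4\sqrt H\beta\bar W=\tfrac45E_1 .$$

This proves the signed bound.

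In both modes, $|\delta_h(z)|\le2\beta\bar Ww(z)$. Lemma 9, applied to the diagonal blocks of $D_j$, gives $\kappa^2\sum_{h,z}\tilde c_{l,h}(z)^2w(z)^2\le4$. This sum has at most $SH$ nonzero terms. Hence

$$\sum_{h,z}|\tilde c_{l,h}(z)|\,|\delta_h(z)|\le2\beta\bar W\cdot\frac{2\sqrt{SH}}\kappa=\frac45\cdot\frac{E_1\sqrt S}\kappa .$$

Since $\kappa\le1$, we get $\langle\mu_l,|G^{i,l}|\rangle\le E_1\sqrt S/\kappa$. The bound $2\bar Wn$ follows from $\|\mu_l\|_1\le n$. ∎

**Balance between cohorts.**

**Lemma 13.** If $\tau\le1$, the algorithm never enters bonus mode. For every $\tau$, each sampling epoch satisfies $\|(\mu_i-e^{\bar\tau}\mu_l)_+\|_1\le9\gamma$ for all $i,l$.

*Proof.* By (2), $\|\tilde\mu_i-\mu_i\|_1\le\gamma$ at the end of each epoch. At that time, the statistic in rule (c) is within $(1+e)\gamma\le4\gamma$ of $\|(\mu_i-e\mu_l)_+\|_1$.

If $\tau\le1$, Def. 1 gives $\mu_i\le e^\tau\mu_l$. The claimed bound holds, and (c) is false at the end of every epoch. Since (c) would end the epoch immediately, it never holds.

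If $\tau>1$, the statistic was at most $4\gamma$ before the last user of the epoch. That user changes it by at most $eS\nu\le\gamma$. Hence $\|(\mu_i-e\mu_l)_+\|_1\le4\gamma+\gamma+4\gamma$. ∎

**Regret decomposition.** Consider a sampling epoch, and let $o$ be given by Lemma 11. For any $i$, optimality of $\pi^i$ in $M^i$ gives, pointwise,

$$W_1^{o,\pi^o}=W_1^{i,\pi^o}-G^{i,o}+G^{o,o}\le V_1^{\pi^i}+G^{i,i}-G^{i,o}+G^{o,o}.$$

Therefore

$$\langle\mu_1,V_1^\star-V_1^{\pi^i}\rangle\le\langle\mu_1,\ G^{i,i}-G^{i,o}+G^{o,o}\rangle .\tag{7}$$

We move each error to the cohort on which it was measured. By Lemma 13, $\mu_1\le e^{\bar\tau}\mu_l+\phi$ and $\mu_l\le e^{\bar\tau}\mu_1+\phi'$, where $\phi,\phi'\ge0$ have $\ell_1$ norm at most $9\gamma$. It follows that

$$\mu_1-\mu_l\le(e^{\bar\tau}-1)\mu_l+\phi,\qquad\mu_l-\mu_1\le(1-e^{-\bar\tau})\mu_l+\phi' .$$

Thus $|\mu_1-\mu_l|\le2\bar\tau\mu_l+\phi+\phi'$. By Lemma 12, for all $i,l$,

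$$|\langle\mu_1,G^{i,l}\rangle|\le E_1+2\bar\tau E_2+36\gamma\bar W\le2(E_1+\bar\tau E_2).$$

Insert this in (7). Using $0\le V_1^\star-V_1^{\pi^i}\le H$ and Lemma 13 once more,

$$\langle\mu_i,V_1^\star-V_1^{\pi^i}\rangle\le6e\,(E_1+\bar\tau E_2)+9\gamma H\le17(E_1+\bar\tau E_2).\tag{8}$$

A bonus epoch occurs only if $\bar\tau=1$. There, Lemmas 11 and 12 give $\langle\mu_i,V_1^\star-V_1^{\pi^i}\rangle\le\langle\mu_i,G^{i,i}\rangle\le E_2$, so (8) holds as well.

Sum (8) over cohorts and epochs. The three events fail with total probability at most $1/K$, so

$$\mathbb E\Delta(K)\le17mJ(E_1+\bar\tau E_2)+H .$$

Finally,

$$J=\tilde O(SA),\quad nJ=\tilde O(K),\quad\gamma=\tilde O\Big(\frac{H\sqrt{SK}}\varepsilon\Big),\quad\bar W=\tilde O\big(H^{5/2}\sqrt{SA}\big),\quad\frac{\sqrt S}\kappa=\tilde O\Big(\frac{HS^{3/2}}\varepsilon\Big).$$

Substitution proves the theorem. ∎

## D Identically Distributed Users (Proof of Thm. 8)

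Put $d'=SAH$. As before, we may assume $K\ge d'$. Let

$$n'=\lceil K/d'\rceil,\qquad J'=\lceil3d'\log_2(1+K)\rceil,\qquad\Gamma=8H\nu\sqrt{HSn'J'} .$$

**Hypotheses.** A hypothesis $f=(v,g)$ consists of $v\in[0,H]$ and gaps $g_h(s,a)\in[0,H]$ with $\min_ag_h(s,a)=0$ for all $h,s$. Its policy $\pi_f$ chooses actions of gap zero. The true hypothesis $f^\star$ has $v=\langle\rho,V_1^\star\rangle$ and $g_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. Define

$$\ell_k(f)=v-\sum_h\big(\tilde r_{k,h}+\langle\tilde x_{k,h},g_h\rangle\big).$$

Then $|\ell_k(f)|\le2H^2S\nu\le\Gamma$.

Let $q^\pi\in\mathbb R^{d'}$ list the occupancy measures of $\pi$ at all steps, and put $\theta_f(h,s,a)=v/H-r(s,a)-g_h(s,a)$. The conditional mean of $\ell_k(f)$ is $\langle q^{\pi_k},\theta_f\rangle$. The suboptimality of a policy is its expected sum of true gaps, so

$$\langle q^\pi,\theta_{f^\star}\rangle=0\ \text{ for all }\pi,\qquad\langle q^{\pi_f},\theta_f\rangle=v-\langle\rho,V_1^{\pi_f}\rangle .\tag{9}$$

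**Algorithm.** Let $L_j(f)$ be the sum of $\ell_k(f)$ over epoch $j$. In epoch $j\le J'$, choose $f_j$ to maximize $v$ subject to $\sum_{i<j}L_i(f)^2\le\Gamma^2$, or arbitrarily if no hypothesis is feasible. Play $\pi_{f_j}$ until $L_j(f_j)\ge4\Gamma$ or the epoch contains $n'$ episodes. If episodes remain after $J'$ epochs, play arbitrarily.

**Good event.** Let $n_j$ be the length of epoch $j$, and put $x_j=n_jq^{\pi_{f_j}}$. Let $U_k$ be the row vector $(\sum_h\tilde r_{k,h},\tilde x_{k,1},\dots,\tilde x_{k,H})$ minus its conditional mean. As in App. B, it satisfies the hypothesis of Lemma 10 with $m=1$, $p=d'+1$ and

$$\varsigma^2=2HS\nu^2\ge H(S+1)\nu^2+4H^2 .$$

The centered value of $\ell_k(f)$ is $-\langle U_k,(1,g)\rangle$, and $\|(1,g)\|_\infty\le H$. Also $d'+1+\ln K\le2J'$. Lemma 10 therefore shows that, with probability at least $1-1/K$,

$$\sum_{j\le J'}\big(L_j(f)-\langle x_j,\theta_f\rangle\big)^2\le\Gamma^2\qquad\text{for all }f.\tag{10}$$

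We work on this event.

**Regret of an epoch.** By (9) and (10), $f^\star$ is always feasible, so the value $v$ of $f_j$ is at least $\langle\rho,V_1^\star\rangle$. The stopping rule gives $L_j(f_j)\le5\Gamma$. Hence

$$n_j\langle\rho,V_1^\star-V_1^{\pi_{f_j}}\rangle\le\langle x_j,\theta_{f_j}\rangle\le6\Gamma .$$

**Number of epochs.** Put $\lambda'=\Gamma^2/(d'H^2)\ge Hn'$ and $\Lambda_j=\lambda'I+\sum_{i<j}x_ix_i^\top$. Feasibility of $f_j$, (10) and $\|\theta_f\|_\infty\le2H$ give

$$\|\theta_{f_j}\|_{\Lambda_j}^2\le4\Gamma^2+4\Gamma^2<9\Gamma^2 .$$

If the epoch ends with $L_j(f_j)\ge4\Gamma$, then $\langle x_j,\theta_{f_j}\rangle\ge3\Gamma$. Cauchy–Schwarz gives $\|x_j\|_{\Lambda_j^{-1}}\ge1$, and so $\det\Lambda_{j+1}\ge2\det\Lambda_j$. Since $\sum_j\|x_j\|_2^2\le Hn'K\le\lambda'K$, there are at most $d'\log_2(1+K)$ such epochs. At most $d'$ epochs have length $n'$. These two counts sum to less than $J'$, so all $K$ episodes lie in the first $J'$ epochs.

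It follows that

$$\mathbb E\Delta(K)\le6J'\Gamma+H=\tilde O\big(H^{7/2}S^{3/2}A\sqrt K/\varepsilon\big).\qquad∎$$
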